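\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\simp}{\Longleftrightarrow}
\newcommand{\prop}{\Longrightarrow}
\newcommand{\step}{\rightarrowtail}
\newcommand{\steps}{\rightarrowtail^{*}}
\newcommand{\CT}{\mathcal{CT}}
\newcommand{\False}{\mathtt{False}}
\newcommand{\usr}{\mathit{usr}}
\newcommand{\lst}[1]{\texttt{[}#1\texttt{]}}

\title{On Universal Termination for Locally Confluent,\\
Ground-Terminating CHR: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Type inference with type classes gives rise to Constraint Handling Rules (CHR)
programs that terminate on some goals and loop on others. Duck, Haemmerl\'e and
Sulzmann proved that if such a program is range-restricted, ground-terminating
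and locally confluent, then a goal with one derivation to a non-failed final
state has no infinite derivation. We give a simpler proof. Local confluence
turns any counterexample into an infinite derivation whose states can all still
reach the known answer, and any ground solution of that answer turns this into
an infinite derivation from a ground goal. The proof needs no most general
unifiers, no fresh constants, no ground confluence and no appeal to Newman's
Lemma. It shows at the same time that the answer is unique.

\medskip\noindent
\textsc{Keywords}: Constraint Handling Rules, termination, local confluence,
type classes
\end{abstract}

\section{Introduction}

Constraint Handling Rules (CHR) \citep{chr} is a language of rules that rewrite
multisets of constraints. Haskell class and instance declarations can be read
as such rules, so that inferring a type amounts to running a CHR program
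\citep{fds}. For example, \citet{dhs} consider the declarations
\begin{verbatim}
class F a b | a -> b   instance F Int Bool   instance F a b => F [a] [b]
\end{verbatim}
and the corresponding rules
\[
\mathtt{F}~\mathtt{Int}~b \simp b=\mathtt{Bool}
\qquad
\mathtt{F}~\lst{a}~b \simp b=\lst{c},~\mathtt{F}~a~c
\qquad
\mathtt{F}~a~b,~\mathtt{F}~a~c \prop b=c .
\]
All ground goals terminate. So does the goal $\mathtt{F}~\lst{\mathtt{Int}}~b$,
with answer $b=\lst{\mathtt{Bool}}$, whereas $\mathtt{F}~\lst{a}~a$ runs
forever. Since the program is not terminating, Newman's Lemma \citep{newman}
does not tell us whether an answer depends on the order of rule applications.

The main theorem of \citet[Theorem~2]{dhs} settles this for range-restricted,
ground-terminating and locally confluent programs: if a goal $S$ has a final
state $T\neq\False$, then every derivation from $S$ is finite. Their proof
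takes an arbitrary infinite derivation and shows that it makes every ground
instance of $S$ reduce to $\False$. It then builds a special instance, from a
most general unifier and fresh constants, under which $T$ stays final. This
contradicts ground confluence, which is obtained from Newman's Lemma.
Uniqueness of the answer takes a second use of that lemma.

We choose the infinite derivation with care instead of choosing the instance
with care. If every state of the derivation reduces to $T$, then \emph{any}
solution of $T$ satisfies all its states, and so the derivation survives
instantiation. Our contributions are:
\begin{itemize}
\item[-] We prove the theorem of Duck et al.\ in full by this direct argument
  (Section~\ref{sec:universal}). Range-restrictedness and ground termination
  enter only through their consequence that no infinite derivation starts at a
  ground state.
\item[-] Under the same hypotheses, the same argument shows that all maximal
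  derivations from $S$ end in $T$. Their two confluence corollaries then need
  no further lemma (Section~\ref{sec:confluence}).
\end{itemize}
Section~\ref{sec:chr} fixes the semantics, Section~\ref{sec:types} returns to
type classes, and Section~\ref{sec:conc} discusses earlier work.

\section{Constraint Handling Rules}\label{sec:chr}

We work in the setting of \citet{dhs}. \emph{Built-in constraints} are
$\mathtt{True}$, $\False$ and equations between terms. They are interpreted in
the theory $\CT$ of equality of finite terms, over a signature with at least
one constant. Thus functors are injective, and satisfiable equations have a
solution in ground terms. All other constraints are \emph{user constraints}.
A \emph{program} is a finite set of \emph{simplification rules} $H\simp B$ and
\emph{propagation rules} $H\prop B$, where $H$ is a finite multiset of user
constraints and $B$ is a finite multiset of constraints. A propagation rule is
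\emph{purely built-in} if $B$ contains no user constraint.

A \emph{state} is a finite multiset $U$ of constraints over \emph{global} and
\emph{local} variables, with user constraints $\usr(U)$ and built-in
constraints $E_U$. States are identified up to the standard equivalence
(\citealp{rbf}; see also \citealp[Definition~7]{gall}): with their local
variables renamed apart, $U$ and $V$ are equal if
\[
\CT\models E_U\rightarrow
  \exists\,\bar{y}\,\bigl(\usr(U)=\usr(V)\wedge E_V\bigr),
\]
where $\bar y$ are the local variables of $V$, and the same holds with $U$ and
$V$ exchanged.\footnote{We read the formula printed by Duck et al.\ as this
equivalence. Taken literally, theirs would identify any two states whose user
constraints do not unify.} All unsatisfiable states are equal to $\False$, and
equal satisfiable states have equally many user constraints. Equal states
remain equal when global variables are replaced by ground terms or are made
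local.

A rule with head $H$ and body $B$ \emph{applies} to $U=C\uplus R$ if
$U\neq\False$ and
\[
\CT\models E_U\rightarrow\theta.H=C ,
\]
where the substitution $\theta$ sends the variables occurring only in $B$ to
distinct fresh local variables. The result is $\theta.B\uplus R$ for a
simplification and $\theta.B\uplus C\uplus R$ for a propagation. As usual, the
choice of representatives does not matter: equal states admit applications of
the same rules, with equal results \citep{rbf}.

An application with result $V$ is a \emph{step}, written $U\step V$, unless it
is a propagation and $V=U$. We use two immediate properties of these
definitions.
\begin{itemize}
\item[(A)] An application never removes a built-in constraint.
\item[(B)] An application that is not a step is a purely built-in propagation
  that leaves the state unchanged. Indeed, any other propagation yields either
  $\False$ or a state with more user constraints.
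\end{itemize}

A \emph{derivation} is a sequence of steps, and $U$ \emph{reduces to} $V$,
written $U\steps V$, if some finite derivation, possibly empty, leads from $U$
to $V$. A state is \emph{final} if it has no step, and \emph{universally
terminating} if it has no infinite derivation. A derivation is \emph{maximal}
if it is infinite or ends in a final state. A program is \emph{locally
confluent} if, whenever $U\step V$ and $U\step W$, the states $V$ and $W$
reduce to a common state.

A state is \emph{ground} if it can be written without variables. A program is
\emph{range-restricted} if steps take ground states to ground states, and
\emph{ground-terminating} if no infinite derivation consists of ground states.
Together these two conditions make every ground state universally terminating.

\section{Termination and Confluence for Goals with an Answer}

We first show that one non-failed answer determines the outcome of every
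derivation. Confluence is then read off from this statement.

\subsection{One Answer Implies Universal Termination}\label{sec:universal}

\begin{theorem}[Universal Termination]\label{th:main}
Let $P$ be a locally confluent program whose ground states are universally
terminating; in particular, $P$ may be any range-restricted, ground-terminating
and locally confluent program. If $S\steps T$, where $T$ is final and
$T\neq\False$, then every maximal derivation from $S$ is finite and ends in
$T$.
\end{theorem}

We need two short lemmas. For a fixed final state $T$, call a state \emph{safe}
if all its maximal derivations are finite and end in $T$.

\begin{lemma}\label{lem:steer}
Let $P$ be locally confluent and $T$ final. If $S\steps T$ and $S$ is unsafe,
then there is an infinite derivation from $S$ all of whose states reduce to
$T$.
\end{lemma}

\begin{proof}
It suffices to show that every unsafe state $U$ that reduces to $T$ has an
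unsafe successor that reduces to $T$. Since $T$ is safe, $U\neq T$, and so
$U\step V\steps T$ for some $V$. If $V$ is unsafe, take $V$. Otherwise take any
unsafe successor $W$ of $U$; there is one because $U$ is unsafe and not final.
By local confluence, $V$ and $W$ reduce to a common state. That state reduces
to $T$ because $V$ is safe. Hence $W\steps T$.
\end{proof}

\begin{lemma}\label{lem:pigeon}
No infinite derivation consists only of purely built-in propagations.
\end{lemma}

\begin{proof}
Such a derivation keeps the same user constraints throughout. So it applies
some rule $H\prop B$ twice to the same ordered tuple $C$, first with $\theta$
and later with $\theta'$. At the second application, the built-in constraints
contain $\theta.B$ and entail $\theta.H=C=\theta'.H$. They therefore entail
that $\theta$ and $\theta'$ agree on the variables of $H$, and hence they
entail $\theta'.B$ with its fresh variables existentially quantified. So the
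second application leaves the state unchanged and is not a step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose first that $S$ has no local variables. Assume, for a contradiction,
that $S$ is unsafe.
\begin{enumerate}
\item Lemma~\ref{lem:steer} gives an infinite derivation
  $S=S_0\step S_1\step\cdots$ with $S_i\steps T$ for all $i$.
\item\label{it:gamma} Since $T\neq\False$, there is a ground substitution
  $\gamma$ for the global variables with $\gamma.T\neq\False$. By (A),
  $\gamma.S_i\neq\False$ for all $i$.
\item\label{it:inst} Entailment is preserved by substitution. So the rule that
  takes $S_i$ to $S_{i+1}$ also applies to $\gamma.S_i$, with result
  $\gamma.S_{i+1}$.
\item\label{it:inf} By Lemma~\ref{lem:pigeon}, infinitely many of these
  applications are not purely built-in propagations. By (B), those are steps,
  and the others are steps or change nothing. Thus the ground state $\gamma.S$
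  has an infinite derivation, a contradiction.
\end{enumerate}

It remains to allow local variables in $S$. Rename them to fresh global
variables to get $S'$, and let $h$ be the map on states that makes these
variables local again. The states $U$ and $h(U)$ admit the same applications,
with corresponding results. So every derivation from $S$ is the image of one
from $S'$, and $U\steps V$ implies $h(U)\steps h(V)$. In particular,
$S'\steps T'$ with $h(T')=T$. As $T$ is final, (B) shows that any step from a
state with image $T$ is a purely built-in propagation to a state with image
$T$. By Lemma~\ref{lem:pigeon} we may therefore take $T'$ to be final, and
$T'\neq\False$ because $T\neq\False$. By the first case, every derivation from
$S'$ is finite and extends to $T'$. Hence every derivation from $S$ is finite
and extends to $T$.
\end{proof}

Note that $\gamma.T$ need not be final, which is why no fresh constants are
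needed. For example, take the rules $\mathtt{P}~\mathtt{Int}\simp\False$ and
$\mathtt{P}~\lst{a}\simp\mathtt{P}~a$. The state $\mathtt{P}~x$ is final,
although all its ground instances built from $\mathtt{Int}$ and lists reduce to
$\False$. Any of these instances would serve in step~\ref{it:gamma}.

The hypothesis $T\neq\False$ cannot be dropped, as \citet{dhs} show with the
rules $\mathtt{P}~x\simp\False$ and $\mathtt{P}~x\simp x=\lst{y},~\mathtt{P}~y$.
There $\mathtt{P}~x$ does have an infinite derivation all of whose states
reduce to $\False$, but no $\gamma$ exists.

\subsection{Confluence and Unique Answers}\label{sec:confluence}

The following statements contain Corollaries~1 and~2 of \citet{dhs}.

\begin{corollary}[Observable Confluence]
Let $P$ be as in Theorem~\ref{th:main}. The set of states that reduce to a
final state other than $\False$ is closed under steps, and $P$ is confluent on
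this set.
\end{corollary}

\begin{proof}
If $S$ reduces to such a final state $T$, then by Theorem~\ref{th:main} every
state reachable from $S$ reduces to $T$.
\end{proof}

\begin{corollary}[Uniqueness of Answers]\label{cor:unique}
Let $P$ be as in Theorem~\ref{th:main}. Every state reduces to at most one
final state.
\end{corollary}

\begin{proof}
Of two distinct final states, one would differ from $\False$. By
Theorem~\ref{th:main}, the other would equal it.
\end{proof}

\section{Implications for Type Classes}\label{sec:types}

\citet{dhs} model the \texttt{UndecidableInstances} flag of the Glasgow Haskell
Compiler as running one derivation up to a depth bound. Suppose the rules
obtained from the class and instance declarations satisfy the hypotheses of
Theorem~\ref{th:main}. Then their conclusions are recovered. By
Corollary~\ref{cor:unique}, two runs on the same goal that both finish return
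the same answer. By Theorem~\ref{th:main}, if one run finishes without failing,
then any other order of rule applications also finishes, given a large enough
bound.

\section{Conclusion and Related Work}\label{sec:conc}

Theorem~\ref{th:main}, for range-restricted programs, and its corollaries are
due to \citet{dhs}, and we know of no other proof of them. Two parts of their
argument remain in ours. Lemma~\ref{lem:pigeon} is their Lemma~2, with a
pigeonhole argument in place of a ranking function. The instantiation of a
derivation in steps~\ref{it:inst} and~\ref{it:inf} is the device behind their
Lemma~3. Their Lemmas~1 and~4, the passage through ground confluence, and both
uses of Newman's Lemma are replaced by the single case distinction in
Lemma~\ref{lem:steer}. We have also written out the case of goals with local
variables, which their Lemma~3 excludes.

The idea of Lemma~\ref{lem:steer} belongs to abstract rewriting, and we do not
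claim it as new. Passing from a bad state to a bad successor is the method of
the proof of Newman's Lemma in \citet{barendregt}. The closest result is the
theorem of \citet{klop} that a locally confluent, weakly normalizing and
increasing system is terminating \citep[Theorem~1.2.3]{terese}. \citet{arkle}
point out that being increasing serves there only to exclude infinite
reductions with an upper bound, that is, with a common reduct of all their
states. What we add is the observation that in CHR a satisfiable upper bound
supplies one ground substitution for the whole derivation. Termination of
ground goals can then take the place of Klop's size function.

\end{document}
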